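\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\ii{\mathrm{i}}
\def\U{\mathcal{U}}
\def\KL{\mathrm{KL}}
\newcommand{\jb}[1]{\langle #1\rangle}

\numberwithin{equation}{section}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{thm21}{Theorem 2.1}
\newtheorem*{thm22}{Theorem 2.2}

\begin{document}
\title{Sharp Long-Run Accuracy of the Geometric Langevin Algorithm for Potentials of Finite Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case order with which the Geometric Langevin Algorithm samples the Boltzmann-Gibbs measure when only finitely many derivatives of the potential are bounded. The error is measured in total variation on phase space, at unit mass and fixed friction and dimension. The variational integrator is any consistent symplectic Runge-Kutta-Nystr\"om method. If it conserves energy to order $r$, and the potential is dissipative with bounded derivatives of orders $2$ through $s$, the order is exactly $\min(r,s-1/6)$. In particular, under only a Lipschitz bound on the force, the St\"ormer-Verlet version has order $11/6$, and no method in the class does better. A single smooth, strongly convex potential attains the exponent $11/6$, up to a logarithmic factor, for all of these methods with $r\ge2$. The missing sixth is due to a resonance: drawing the step-size from a density raises the order to exactly $\min(r,s)$.
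\end{abstract}

\section{Introduction}

\paragraph{Overview}

The Geometric Langevin Algorithm (GLA) alternates an exact Ornstein-Uhlenbeck step in momentum with one step of a variational integrator. Bou-Rabee and Owhadi \cite{BoOw} showed that its invariant measure is within $O(h^r)$ of the Boltzmann-Gibbs measure in total variation (TV), where $h$ is the step-size. They assume a smooth, confining potential with Lipschitz force, and an integrator whose local error is $O(h^{r+1})$ throughout phase space, up to a linear weight.

For a given integrator the last hypothesis is a further condition on the potential. If only the derivatives of orders $2$ through $s$ are bounded, a method of order $r$ commits an energy error $O(h^{\min(r+1,s)})$ per step. Adding these errors in absolute value, as in \cite{BoOw}, gives the order $\min(r,s-1)$. A Lipschitz bound on the force is the case $s=2$, and by itself it yields first order.

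This paper finds out how far that estimate can be improved. For every consistent symplectic Runge-Kutta-Nystr\"om (RKN) method and every real $s\ge2$, the worst-case order over dissipative potentials is
\[
\min\left(r,\;s-\tfrac16\right).
\]
Thus five sixths of the lost derivative can be recovered, and an explicit example shows that the last sixth cannot. The class of methods contains every consistent composition of kicks and drifts, including the three schemes tested in \cite{BoOw}.

For smooth potentials, expansions and order conditions for the invariant measure are given in \cite{AbViZy,LeMaSt}. Second-order bounds in relative entropy, and hence in TV, are proved in \cite{CaDuMoSt} using higher derivatives of the potential. In Wasserstein distance, the bounds for Verlet splittings in \cite{Mo,ChChNiWe} are of first order for a Lipschitz force, and \cite{Mo} reaches second order for a Lipschitz Hessian. The closest recent work is that of Chen, Chewi, Lu and Zhang \cite{ChChLuZh}. For strongly convex potentials with Lipschitz force they obtain second-order Wasserstein accuracy for the positions of an exponential midpoint scheme. They also use oscillatory potentials to prove a lower bound for the overdamped Heun scheme. We know of no earlier TV bound for GLA beyond first order under a Lipschitz force alone, and of no example ruling out second order.

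Several tools below are borrowed. Poisson equations were used to estimate stationary errors in \cite{MaStTr}. Ergodicity uniformly in $h$ is proved for many splittings in \cite{DuEnMoSt}. Our Lemma~\ref{lem:KL} adapts the coalescence maps of \cite{ChMo,BoCoSc}, which treat the Verlet case. Lemma~\ref{lem:resolvent} is a discrete-time counterpart of the hypoelliptic estimate in \cite{Bo}, and we use it in the manner of velocity averaging \cite{GoLiPeSe}. The example is built from Rudin-Shapiro polynomials \cite{Ru}, whose classical use is to show that Bernstein's theorem on absolutely convergent Fourier series is sharp \cite{Ka}. Random step-sizes are a standard remedy for resonance in Hamiltonian Monte Carlo \cite{BoSa}, and random quadrature nodes are applied to rough potentials in \cite{BoMa}.

\paragraph{Organization of the Paper}

The theorems are stated in \S\ref{sec:main} and their hypotheses in \S\ref{sec:prelim}. The proofs occupy \S\ref{sec:analysis}. In \S\ref{sec:validation} the results are worked out for standard schemes. The Appendix proves the single-step estimates.

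\paragraph{Limitations}

The constants depend on the dimension and the friction, and we do not track this dependence. The lower bounds concern the joint law of position and momentum. They use test functions that oscillate in both variables, so they do not restrict the accuracy of the position marginal or of a fixed smooth observable. Integrators outside the RKN class are not treated.

\section{Main Results of Paper}\label{sec:main}

\paragraph{Inertial Langevin}

Write $x=(q,p)\in\R^{2n}$ and $H(x)=\frac12|p|^2+U(q)$. With unit mass, unit temperature and friction $\gamma>0$, the equations are
\[
dq=p\,dt,\qquad dp=-\nabla U(q)\,dt-\gamma p\,dt+\sqrt{2\gamma}\,dB,
\]
where $B$ is a Brownian motion in $\R^n$. They preserve the Boltzmann-Gibbs measure $\mu$, whose density is $\rho=Z^{-1}e^{-H}$. We set $|\mu-\mu'|_{TV}=\sup_{|f|\le1}|\mu(f)-\mu'(f)|$.

\paragraph{Geometric Langevin Algorithm}

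Let $\theta_\tau$ be a step of length $\tau$ of a variational integrator for $H$. Put $\alpha=e^{-\gamma h}$ and $\sigma=(1-\alpha^2)^{1/2}$. Consider the chain $X_j=(q_j,p_j)$ given by
\begin{equation}\label{eq:GLA}
X_{j+1}=\theta_{\tau_j}(q_j,\;\alpha p_j+\sigma\xi_j),\qquad \tau_j=h\zeta_j .
\end{equation}
The $\xi_j$ are standard Gaussian vectors, the $\zeta_j$ are copies of a random variable $\zeta\in[\frac12,\frac32]$ with mean one, and all are independent. GLA is the case $\zeta\equiv1$. When $\zeta$ has a density we call \eqref{eq:GLA} \emph{randomized GLA}. In both cases the chain has a unique invariant probability measure $\mu_h$ for small $h$ (Lemma~\ref{lem:poisson}).

\paragraph{Properties of GLA}

The class $\U_s(A)$ consists of dissipative potentials whose derivatives of orders $2$ through $s$ are bounded by $A$, in the H\"older sense if $s$ is not an integer (Assumption~\ref{as:U}). In all four theorems the integrator is a consistent symplectic RKN method (Assumption~\ref{as:V}) of energy order $r$ (Definition~\ref{def:order}). The numbers $n\ge1$, $\gamma>0$, $s\ge2$ and $A\ge2$ are arbitrary but fixed.

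The first result improves the order $\min(r,s-1)$.

\begin{theorem}[Long-Run Accuracy]\label{thm:upper}
There are $C,h_c>0$ such that, for every $U\in\U_s(A)$ and $h<h_c$, GLA satisfies
\[
|\mu-\mu_h|_{TV}\le C\,h^{\min(r,\,s-1/6)} .
\]
\end{theorem}

The main result is that this exponent cannot be raised for any of these methods.

\begin{theorem}[Order Barrier]\label{thm:lower}
There are $c,h_c>0$ such that, for every $h<h_c$, GLA satisfies
\[
\sup_{U\in\U_s(A)}|\mu-\mu_h|_{TV}\ge c\,h^{\min(r,\,s-1/6)} .
\]
The supremum may be restricted to potentials with $\frac12I\le D^2U\le\frac32I$.
\end{theorem}

The bad potential can be chosen independently of the step-size, the friction and the method.

\begin{theorem}[Fixed Potentials]\label{thm:fixed}
\leavevmode
\begin{description}
\item[a)] For each noninteger $s>2$ there is $U\in\U_s(2)$ with the following property. For every $\gamma$ and every method with $r\ge s-1/6$ there are $c,C,h_c>0$ such that GLA satisfies
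\[
c\,h^{s-1/6}\le|\mu-\mu_h|_{TV}\le C\,h^{s-1/6},\qquad\forall~h<h_c .
\]
\item[b)] There is $U_*\in C^\infty(\R^n)$, with $\frac12I\le D^2U_*\le\frac32I$, with the following property. For every $\gamma$ and every method with $r\ge2$ there are $c,C,h_c>0$ such that GLA satisfies
\[
\frac{c\,h^{11/6}}{\log^3(1/h)}\le|\mu-\mu_h|_{TV}\le C\,h^{11/6},\qquad\forall~h<h_c .
\]
\end{description}
\end{theorem}

Finally, the loss of one sixth disappears when the step-size varies.

\begin{theorem}[Random Step-Sizes]\label{thm:random}
If $\zeta$ has a density, there are $c,C,h_c>0$ such that, for every $h<h_c$, randomized GLA satisfies
\[
c\,h^{\min(r,s)}\le\sup_{U\in\U_s(A)}|\mu-\mu_h|_{TV}\le C\,h^{\min(r,s)} .
\]
\end{theorem}

\paragraph{Implications}

For $r\ge2$, GLA has its full order uniformly on $\U_s(A)$ if and only if $s\ge r+1/6$. Randomized GLA, which uses the same number of force evaluations, has it if and only if $s\ge r$.

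The potential $U_*$ meets every condition that \cite{BoOw} places on the potential and on the Langevin equation. Yet no symplectic RKN method with $r\ge2$ gives a second-order GLA for it. There is no conflict with \cite{BoOw}, whose hypothesis on the local error is separate. The example shows that this hypothesis cannot be replaced by the classical order of the method.

The exponent has a simple heuristic explanation. Add to the potential a ripple with wave number $k\approx1/h$. A particle with $hkp\in2\pi\mathbb{Z}$ meets the ripple at the same phase in every step, so its energy errors accumulate. After $M$ steps the noise has displaced it by about $(Mh)^{3/2}$, and the accumulation ends when this is a wavelength, that is, when $M\approx h^{-1/3}$. Only a band of momenta of width $1/M$ is affected, so there is room for $M$ ripples acting on disjoint bands. With suitable signs each ripple can have amplitude $h^sM^{-1/2}$ while their sum stays bounded in $C^s$. The relative error in the density is then $M\cdot h^sM^{-1/2}=h^{s-1/6}$.

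\section{Preliminaries}\label{sec:prelim}

\begin{Assumption}[Potential Energy]\label{as:U}
The potential belongs to the class $\U_s(A)$ of functions $U\in C^{\lfloor s\rfloor}(\R^n)$ such that:
\begin{description}
\item[U1)] $|\nabla U(0)|\le A$ and $\|D^jU\|_\infty\le A$ for $2\le j\le\lfloor s\rfloor$, in operator norm. If $s$ is not an integer, $D^{\lfloor s\rfloor}U$ is H\"older continuous with exponent $s-\lfloor s\rfloor$ and constant $A$.
\item[U2)] $q\cdot\nabla U(q)\ge|q|^2/A-A$ for all $q$.
\end{description}
\end{Assumption}

\begin{Assumption}[Variational Integrator]\label{as:V}
The integrator has $\nu$ stages and is given by
\begin{gather*}
Q_i=q+c_i\tau p-\tau^2\sum_{j}a_{ij}\nabla U(Q_j),\qquad 1\le i\le\nu,\\
\theta_\tau(q,p)=\Big(q+\tau p-\tau^2\sum_i\bar b_i\nabla U(Q_i),\;\;p-\tau\sum_ib_i\nabla U(Q_i)\Big),
\end{gather*}
with constant real coefficients such that:
\begin{description}
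\item[V1)] $\sum_ib_i=1$;
\item[V2)] $\bar b_i=b_i(1-c_i)$ and $b_i(\bar b_j-a_{ij})=b_j(\bar b_i-a_{ji})$ for all $i,j$.
\end{description}
\end{Assumption}

Condition {\bf V1} is consistency. Condition {\bf V2} is the standard condition for $\theta_\tau$ to be symplectic \cite{SaCa}, and so to preserve volume. A sequence of kicks of weights $b_i$ at times $c_i\tau$, separated by drifts, is the case $a_{ij}=b_j(c_i-c_j)$ for $j<i$ and $a_{ij}=0$ otherwise. Implicit methods such as the midpoint rule are also included.

From now on $h$ is small. The constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $n,\gamma,s,A$, the method and the law of $\zeta$. We write $\jb{x}=(1+|x|^2)^{1/2}$ and $\tau=h\zeta$, and we let $P$ be the transition operator of \eqref{eq:GLA}. Note that $\sigma^2\asymp h$.

Adding a constant to $U$ changes nothing, so in estimates we take $U(0)=0$. Then $c|x|^2-C\le H\le C\jb{x}^2$. Hence $\rho$ and its first two derivatives are bounded by $Ce^{-c|x|^2}$.

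The stage equations are solved by contraction, and the $Q_i$ are $C^1$ in $x$. It follows that
\begin{equation}\label{eq:FG}
\begin{gathered}
\theta_\tau(x)=\big(q+\tau p+\tau^2G(x),\;p+\tau F(x)\big),\\
|F|+|G|\le C\jb{x},\qquad|F+\nabla U(q)|\le C\tau\jb{x},\\
\|D_qF\|+\|D_qG\|\le C,\qquad\|D_pF\|+\|D_pG\|\le C\tau,
\end{gathered}
\end{equation}
where $F$ and $G$ also depend on $\tau$. In particular $\theta_\tau$ is a diffeomorphism. For fixed $q$, so is the map from $p$ to the new position. Thus $\theta_\tau$ is generated by a discrete Lagrangian, and it is a variational integrator in the sense of \cite{BoOw}.

\begin{definition}[Energy Order]\label{def:order}
For smooth $U$, let $\sum_{j\ge1}\tau^je_j$ be the Taylor series of $H(\theta_\tau(x))-H(x)$. Each $e_j$ is a polynomial in $p$ and the derivatives of $U$ at $q$, determined by the method and $n$. The energy order is the largest $r$ for which $e_1,\dots,e_r$ are zero polynomials.
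\end{definition}

The energy order is at least the classical order, so $r\ge1$. Define the energy error $\Delta_\tau=H-H\circ\theta_\tau^{-1}$. The Ornstein-Uhlenbeck step preserves $\mu$ and $\theta_\tau$ preserves volume. This gives the identity of \cite[\S4.3]{BoOw},
\begin{equation}\label{eq:defect}
\mu(P\varphi)-\mu(\varphi)=\E\,\mu\big(\varphi\,(e^{\Delta_\tau}-1)\big).
\end{equation}
The part of $\Delta_\tau$ that is linear in $U$ is a quadrature error along a straight line:
\[
E_\tau(q,p)=U(q)-U(q-\tau p)-\tau\sum_ib_i\,p\cdot\nabla U\big(q-(1-c_i)\tau p\big).
\]
For fixed $p$, the map $U\mapsto E_\tau$ multiplies $e^{\ii k\cdot q}$ by $m(\tau k\cdot p)$, where
\[
m(z)=1-e^{-\ii z}-\ii z\sum_ib_ie^{-\ii(1-c_i)z}.
\]
Set $\bar E=\E E_{h\zeta}$, $\bar m(z)=\E\,m(\zeta z)$ and $\kappa(z)=\E e^{\ii\zeta z}$. The following lemma is proved in the Appendix.

\begin{lemma}[Single-Step Error]\label{lem:step}
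Assume \ref{as:U} and \ref{as:V}.
\begin{description}
\item[a)] The order $r$ is finite, $|m(z)|\le C\min(|z|^{r+1},|z|)$ for real $z$, and $m(z_0)\ne0$ for some $z_0\in\{2\pi,4\pi,\dots,2\pi\nu\}$.
\item[b)] $|\Delta_\tau|\le C\tau\jb{x}^2$ and $|\Delta_\tau|\le C\tau^{\min(r+1,s)}\jb{x}^C$.
\item[c)] For every measurable $\varphi:\R^{2n}\to\mathbb{C}$ with $|\varphi|\le\jb{x}$,
\[
|\mu(P\varphi)-\mu(\varphi)-\mu(\varphi\bar E)|\le Ch^{\min(r,s)+1}.
\]
\end{description}
\end{lemma}

\section{Analysis of GLA}\label{sec:analysis}

Assumptions \ref{as:U} and \ref{as:V} hold throughout. The first two subsections apply to any law of $\zeta$ allowed in \eqref{eq:GLA}.

\subsection{Geometric Ergodicity}

We need ergodicity and smoothing estimates that are uniform in $h$ and $U$. We begin with the usual Lyapunov function $V=H+\lambda\,q\cdot p+C_0$; see \cite{MaStHi}. For small $\lambda>0$ and large $C_0$ we have $1\le V\asymp\jb{x}^2$. With $b=(p,-\nabla U-\gamma p)$, condition {\bf U2} gives
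\[
\nabla V\cdot b=-(\gamma-\lambda)|p|^2-\lambda\,q\cdot\nabla U-\lambda\gamma\,q\cdot p\le-cV+C .
\]
By \eqref{eq:FG}, the chain started at $x$ has $\E(X_1-x)=hb+O(h^2\jb{x})$ and $\E|X_1-x|^2\le Ch+Ch^2\jb{x}^2$. The Hessian of $V$ is bounded. Hence $PV\le(1-ch)V+Ch$, and
\begin{equation}\label{eq:lyap}
P^jV\le e^{-cjh}V+C,\qquad j\ge0 .
\end{equation}

\begin{lemma}\label{lem:KL}
Let $2\le N\le2/h$ and $t=Nh$. For all $x=(q,p)$ and $x'=(q',p')$, the relative entropy satisfies
\[
\KL(\delta_xP^N\,|\,\delta_{x'}P^N)\le C\big(t^{-3}|q-q'|^2+t^{-1}|p-p'|^2+h^2\big).
\]
\end{lemma}

\begin{proof}
By convexity of relative entropy we may condition on the step-sizes. Put $t_j=\tau_0+\dots+\tau_{j-1}$, so that $t_{N-1}\asymp t$. Let $d$ be the cubic on $[0,t_{N-1}]$ with $d(0)=q'-q$, $\dot d(0)=p'-p$ and $d=\dot d=0$ at $t_{N-1}$. Extend it by zero to later times. Then
\[
|d|+|\dot d|+|\ddot d|\le C\Lambda,\qquad\Lambda=t^{-2}|q-q'|+t^{-1}|p-p'| .
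\]
Set $v_j=(d(t_{j+1})-d(t_j))/\tau_j$ and $v_{-1}=\dot d(0)$. Then $|v_j|\le C\Lambda$ and $|v_j-v_{j-1}|\le Ch\Lambda$.

Let $X_j$ be the chain started at $x$, and let $\hat p_j=\alpha p_j+\sigma\xi_j$. We drive a second solution $X'_j$ of \eqref{eq:GLA}, started at $x'$, by vectors $\xi'_j$ chosen so that $q'_j=q_j+d(t_j)$ for all $j$. By \eqref{eq:FG}, this says that $\hat p'_j=\alpha p'_j+\sigma\xi'_j$ solves
\begin{equation}\label{eq:steer}
\hat p'_j+\tau_jG(q'_j,\hat p'_j)=\hat p_j+\tau_jG(q_j,\hat p_j)+v_j .
\end{equation}
This equation has a unique solution. For $j=N-1$ the solution is $\hat p_{N-1}$, and so $X'_N=X_N$.

From \eqref{eq:steer} and \eqref{eq:FG} we get $\hat p'_j-\hat p_j=v_j+O(h\Lambda)$, and then $p'_{j+1}-p_{j+1}=v_j+O(h\Lambda)$. Therefore
\[
\sigma(\xi'_j-\xi_j)=v_j-\alpha v_{j-1}+O(h\Lambda)=O(h\Lambda).
\]
Given $\xi_0,\dots,\xi_{j-1}$, we thus have $\xi'_j=\xi_j+u(\xi_j)$ with $|u|\le C\sqrt h\,\Lambda$. Differentiating \eqref{eq:steer} gives $\|Du\|\le Ch^2$. By a change of variables and Gaussian integration by parts, the conditional law of $\xi'_j$ has relative entropy
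\[
\E\big\{\tfrac12|u|^2+\operatorname{tr}Du-\log\det(I+Du)\big\}\le C(h\Lambda^2+h^4)
\]
with respect to the standard Gaussian.

The map $(\xi_j)\mapsto(\xi'_j)$ is triangular and invertible. By the chain rule, the law of $(\xi'_j)_{j<N}$ has relative entropy at most $C(t\Lambda^2+h^3)$ with respect to the product Gaussian. Now apply the map that sends a noise sequence to the endpoint of the chain started at $x'$. It takes these two laws to $\delta_xP^N$ and $\delta_{x'}P^N$, and it does not increase relative entropy.
\end{proof}

For probability measures $\lambda_1,\lambda_2$ with $K=\KL(\lambda_1|\lambda_2)$, Jensen's inequality gives $\int\sqrt{d\lambda_1d\lambda_2}\ge e^{-K/2}$. By the Cauchy-Schwarz inequality it follows that
\begin{equation}\label{eq:hell}
|\lambda_1-\lambda_2|_{TV}\le2-e^{-K},\qquad
|\lambda_1(g)-\lambda_2(g)|^2\le2K\big(\lambda_1(g^2)+\lambda_2(g^2)\big).
\end{equation}

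We use Harris' theorem in the following form \cite{HaMa,Ha}. Let $\Pi$ be a Markov kernel and let $\mathcal V\ge1$ satisfy $\Pi\mathcal V\le a\mathcal V+K$ with $a<1$. Suppose that for each $L$ there is $\epsilon_L>0$ such that $|\delta_x\Pi-\delta_{x'}\Pi|_{TV}\le2-\epsilon_L$ whenever $\mathcal V(x)+\mathcal V(x')\le L$. Then $\Pi$ has a unique invariant probability measure $\mu_\infty$, and $|\Pi^jf-\mu_\infty(f)|\le Ce^{-cj}\mathcal V$ for $|f|\le1$. Here $c$ and $C$ depend only on $a$, $K$ and the $\epsilon_L$.

\begin{lemma}\label{lem:poisson}
The chain \eqref{eq:GLA} has a unique invariant probability measure $\mu_h$. For $|f|\le1$, the function $\Phi=h\sum_{j\ge0}(P^jf-\mu_h(f))$ satisfies
\begin{gather}
\Phi-P\Phi=h\,(f-\mu_h(f)),\qquad|\Phi|\le C\jb{x},\label{eq:poisson}\\
|\Phi(x)-\Phi(x')|\le C\big(\jb{x}+\jb{x'}\big)\big(h+|p-p'|+h^{-1/2}|q-q'|\big).\label{eq:modulus}
\end{gather}
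\end{lemma}

\begin{proof}
Let $N=\lceil1/h\rceil$. By \eqref{eq:lyap}, Lemma~\ref{lem:KL} and \eqref{eq:hell}, Harris' theorem applies to $\Pi=P^N$ and $\mathcal V=\sqrt V$ with uniform constants. The invariant measure $\mu_h$ of $P^N$ is unique, so it is also the unique invariant measure of $P$. Moreover,
\[
|P^jf-\mu_h(f)|\le Ce^{-cjh}\jb{x},
\]
which gives \eqref{eq:poisson}.

In \eqref{eq:modulus} the terms $j=0,1$ contribute at most $4h$. For $2\le j\le N$ use Lemma~\ref{lem:KL} and \eqref{eq:hell} with $g=f$, together with
\[
h\sum_{j=2}^N(jh)^{-3/2}\le Ch^{-1/2},\qquad h\sum_{j=2}^N(jh)^{-1/2}\le C .
\]
For $j>N$ apply the same two results to $P^N$ and $g=P^{j-N}f-\mu_h(f)$. By \eqref{eq:lyap}, $P^N(g^2)\le Ce^{-c(j-N)h}\jb{x}^2$, so these terms also sum to the stated bound.
\end{proof}

\subsection{Comparison with Free Flight}

Let $P_0$ be the transition operator with neither force nor damping:
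\[
P_0\varphi(x)=\E\,\varphi(Y),\qquad Y=\big(q+\tau(p+\sigma\xi),\;p+\sigma\xi\big).
\]
We show that $\Phi$ nearly solves a Poisson equation for $P_0$, which can be studied by Fourier analysis.

Take a smooth partition of unity $1=\sum_R\chi_R$ on $\R^{2n}$, indexed by $R=1,2,4,\dots$ and bounded in $C^2$. Let $\chi_R$ be supported in $|x|\le2R$, and also in $|x|\ge R/2$ when $R>1$.

\begin{lemma}\label{lem:local}
The function $u_R=\chi_R\,\rho\,\Phi$ satisfies $\|u_R-P_0u_R\|_{L^2(\R^{2n})}\le Che^{-cR^2}$.
\end{lemma}

\begin{proof}
Construct $X_1$ and $Y$ from the same $x$, $\xi$ and $\tau$. By \eqref{eq:FG}, their positions differ by at most $Ch^2(\jb{x}+|\xi|)$ and their momenta by at most $Ch(\jb{x}+|\xi|)$. So \eqref{eq:modulus} and \eqref{eq:poisson} give $|P_0\Phi-\Phi|\le Ch\jb{x}^2$.

Put $w=\chi_R\rho$, so that $\|w\|_{C^2}\le Ce^{-cR^2}$. We have
\[
P_0u_R-u_R=w\,(P_0\Phi-\Phi)+\E\{(w(Y)-w(x))\Phi(Y)\}.
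\]
With $y=(q+\tau p,p)$, Taylor's formula gives
\[
w(Y)-w(x)=\nabla w(x)\cdot(Y-y)+O\big(he^{-cR^2}(\jb{x}+|\xi|)^2\big).
\]
Given $\tau$, the vector $Y-y=(\tau\sigma\xi,\sigma\xi)$ has mean zero. In the term containing it we may therefore replace $\Phi(Y)$ by $\Phi(Y)-\Phi(y)$. By \eqref{eq:modulus} this difference is at most $C\sqrt h\,\jb{x}(1+|\xi|)^2$. Altogether,
\[
|P_0u_R-u_R|\le Che^{-cR^2}\jb{x}^3 .
\]
This suffices on $|x|\le8R$.

If $|x|>8R$, then $u_R(x)=0$. Since $|x|\le2|Y|+\sigma|\xi|$, we can have $u_R(Y)\ne0$ only if $\sigma|\xi|\ge|x|/2$. This event has probability at most $Ce^{-c|x|^2/h}\le Che^{-c|x|^2}$. As $|u_R|\le Ce^{-cR^2}$, the lemma follows.
\end{proof}

After a Fourier transform in $q$, the operator $P_0$ acts at wave vector $k$ by
\[
T_kv(p)=\E\big\{\kappa\big(hk\cdot(p+\sigma\xi)\big)\,v(p+\sigma\xi)\big\}.
\]

\begin{lemma}\label{lem:resolvent}
Let $k\ne0$ and $\delta_k=\min(1,h|k|^{2/3})$. For all $v\in L^2(\R^n)$,
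\[
\big\|\big(\delta_k+|1-\kappa(hk\cdot p)|\big)\,v\big\|_{L^2}\le C\,\|v-T_kv\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Take the Fourier transform in $p$, with dual variable $\eta$, and keep the name $v$. Multiplication by $\kappa(hk\cdot p)$ becomes $Sv(\eta)=\E\,v(\eta-\tau k)$. The operator $T_k$ becomes $T=aS$, where $a(\eta)=e^{-\sigma^2|\eta|^2/2}$. With $t_j=\tau_0+\dots+\tau_{j-1}$ and $\eta_j=\eta-t_jk$,
\[
T^lv(\eta)=\E\Big\{v(\eta_l)\prod_{j=0}^{l-1}a(\eta_j)\Big\}.
\]

Let $l\ge2$, and let $J$ be $\{0,\dots,l-1\}$ or $\{1,\dots,l\}$. Then $J$ contains $\lfloor l/2\rfloor$ disjoint pairs $i<j$ with $j-i=\lfloor l/2\rfloor\ge l/3$. For such a pair, $t_j-t_i\ge lh/6$ and $t_i\le3lh/2$. Hence $lh|k|\le6(|\eta_i|+|\eta_j|)$ and $|\eta|\le10(|\eta_i|+|\eta_j|)$. Summing the squares over the pairs gives
\begin{equation}\label{eq:product}
\prod_{j\in J}a(\eta_j)\le\exp\big(-c\,lh|\eta|^2-c\,l^3h^3|k|^2\big).
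\end{equation}
It follows that
\[
\sum_{l\ge0}\|T^l\|\le2+\sum_{l\ge2}e^{-cl^3h^3|k|^2}\le C/\delta_k .
\]
With $g=v-Tv$ we have $v=\sum_lT^lg$, and so $\delta_k\|v\|\le C\|g\|$.

Next, $v-Sv=g-\mathcal Kg$, where $\mathcal K=\sum_{l\ge0}(1-a)ST^l$ is given by a positive kernel. By \eqref{eq:product},
\[
\mathcal K1(\eta)\le(1-a(\eta))\Big(2+\sum_{l\ge2}e^{-clh|\eta|^2}\Big)\le C,
\]
because $1-a\le\min(1,Ch|\eta|^2)$. For integrable $\psi\ge0$,
\[
\int(1-a)ST^l\psi=\int T^l\psi-\int T^{l+1}\psi .
\]
The sum over $l$ telescopes, so $\int\mathcal K\psi\le\int\psi$. Since $|\mathcal Kg|^2\le\mathcal K1\cdot\mathcal K(|g|^2)$, we obtain $\|\mathcal Kg\|\le C\|g\|$. Thus $\|v-Sv\|\le C\|g\|$, and Plancherel's theorem finishes the proof.
\end{proof}

\subsection{Long-Run Accuracy}

Integrate \eqref{eq:poisson} against $\mu$ and apply Lemma~\ref{lem:step}(c). For $|f|\le1$ this gives
\begin{equation}\label{eq:start}
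h\,|\mu(f)-\mu_h(f)|\le\sum_R\Big|\int u_R\bar E\,dx\Big|+Ch^{\min(r,s)+1}.
\end{equation}
On the support of $u_R$, the function $\bar E$ involves $U$ only on a ball of radius $CR$. We may therefore replace $U$ by $U_R$, its product with a smooth cutoff that equals one on that ball. The function $U_R$ is supported in a ball of radius $CR$ and has $C^s$ norm at most $CR^2$.

The Fourier transform of $U_R$ satisfies
\begin{equation}\label{eq:tail}
\int_{|k|\ge\lambda}|\hat U_R|^2\,dk\le CR^C\lambda^{-2s},\qquad\lambda>0 .
\end{equation}
For integer $s$ this follows from Plancherel's theorem. Otherwise, each derivative $g$ of $U_R$ of order $\lfloor s\rfloor$ has $\int|e^{\ii k\cdot y}-1|^2|\hat g|^2dk\le CR^C|y|^{2(s-\lfloor s\rfloor)}$. Averaging over a centered Gaussian $y$ with covariance $\lambda^{-2}I$ gives \eqref{eq:tail}.

Put $\omega(t)=\min(t^r,t)$. Then
\begin{equation}\label{eq:sums}
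\begin{aligned}
\int\omega(h|k|)^2|\hat U_R|^2dk&\le CR^Ch^{2\min(r,s)},\\
\int_{|k|\ge\lambda}|k|^2|\hat U_R|^2dk&\le CR^C\lambda^{2-2s}.
\end{aligned}
\end{equation}
If $r\le s$, the first bound follows from $\|D^rU_R\|_{L^2}\le CR^C$. The first bound for $r>s$, and the second bound, follow by summing \eqref{eq:tail} over dyadic shells, since $s>1$.

Define
\[
B_R(k)^2=\int_{|p|\le2R}\frac{|\bar m(hk\cdot p)|^2}{\big(\delta_k+|1-\kappa(hk\cdot p)|\big)^2}\,dp .
\]
Let $g_R=u_R-P_0u_R$. Plancherel's theorem in $q$, the Cauchy-Schwarz inequality in $p$ and Lemma~\ref{lem:resolvent} give
\begin{align*}
\Big|\int u_R\bar E\,dx\Big|&\le C\int|\hat U_R(k)|\int_{|p|\le2R}|\hat u_R(k,p)|\,|\bar m(hk\cdot p)|\,dp\,dk\\
&\le C\int|\hat U_R(k)|\,B_R(k)\,\|\hat g_R(k,\cdot)\|_{L^2}\,dk .
\end{align*}
Now use the Cauchy-Schwarz inequality in $k$ and Lemma~\ref{lem:local}. Then \eqref{eq:start} becomes
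\begin{equation}\label{eq:master}
|\mu-\mu_h|_{TV}\le C\sum_Re^{-cR^2}\,\|B_R\hat U_R\|_{L^2}+Ch^{\min(r,s)} .
\end{equation}
This holds for every law of $\zeta$. It remains to estimate $B_R$.

\begin{thm21}[Long-Run Accuracy]
For small $h$ and all $U\in\U_s(A)$, GLA satisfies $|\mu-\mu_h|_{TV}\le Ch^{\min(r,\,s-1/6)}$.
\end{thm21}

\begin{proof}
Here $\kappa(z)=e^{\ii z}$ and $\bar m=m$. Suppose first that $hR|k|\le1$. Then $z=hk\cdot p$ lies in $[-2,2]$, where $|1-e^{\ii z}|\ge c|z|$. By Lemma~\ref{lem:step}(a),
\[
B_R(k)\le CR^C\omega(h|k|).
\]

Suppose next that $hR|k|>1$. Then $\delta_k\ge h^{1/3}R^{-2/3}$ and $|m(z)|\le CRh|k|$. The mean of $(\delta+|1-e^{\ii z}|)^{-2}$ over any interval of length at least $4$ is at most $C/\delta$. Enclose the ball $|p|\le2R$ in a cube with one edge parallel to $k$, and integrate along that edge first. We get
\[
B_R(k)\le CR^Ch|k|\,\delta_k^{-1/2}\le CR^Ch^{5/6}|k| .
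\]

Applying \eqref{eq:sums} with $\lambda=1/(hR)$ yields
\[
\|B_R\hat U_R\|_{L^2}\le CR^C\big(h^{\min(r,s)}+h^{5/6}h^{s-1}\big).
\]
The theorem follows from \eqref{eq:master}.
\end{proof}

\subsection{Resonant Potentials}\label{sec:resonant}

Since $\mu_h(P\varphi-\varphi)=0$, every bounded measurable $\varphi:\R^{2n}\to\mathbb{C}$ satisfies
\begin{equation}\label{eq:dual}
|\mu(P\varphi)-\mu(\varphi)|\le\|P\varphi-\varphi\|_\infty\,|\mu-\mu_h|_{TV}.
\end{equation}
We look for a function that is almost conserved by the chain and is correlated with the energy error. For compactly supported $\varphi\in C^2$, Dynkin's formula for the Ornstein-Uhlenbeck step gives
\begin{equation}\label{eq:dynkin}
\|P\varphi-\varphi\|_\infty\le\E\|\varphi\circ\theta_\tau-\varphi\|_\infty+\gamma h\,\|\operatorname{tr}D^2_p\varphi-p\cdot\nabla_p\varphi\|_\infty .
\end{equation}

The resonant examples have the form $U=\frac12|q|^2+W$, where $W$ depends only on the first coordinate. If $W$ is small in $C^s$, then $U\in\U_s(2)$ and $\frac12I\le D^2U\le\frac32I$. The first position and momentum evolve by the one-dimensional chain, and passing to a marginal does not increase TV distance. The energy order in dimension one is at least the energy order in dimension $n$. For these examples we may therefore take $n=1$.

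Let $\ell\ge1$ and $M=2^\ell$. By the Rudin-Shapiro construction \cite{Ru}, there are signs $\varepsilon_0,\dots,\varepsilon_{M-1}\in\{-1,1\}$ such that $|\sum_j\varepsilon_je^{\ii jt}|\le\sqrt{2M}$ for all real $t$. Define
\begin{equation}\label{eq:block}
W_\ell(q)=M^{-3s-1/2}\sum_{j=0}^{M-1}\varepsilon_j\cos(k_jq),\qquad k_j=M^3+jM^2 .
\end{equation}
The frequencies of $W_\ell$ lie in $[8^\ell,2\cdot8^\ell)$, so different blocks share no frequency. We have $\|W_\ell\|_\infty\le\sqrt2\,8^{-\ell s}$. Bernstein's inequality for trigonometric polynomials then gives
\begin{equation}\label{eq:bernstein}
\|W_\ell^{(i)}\|_\infty\le2^{i+1/2}\,8^{\ell(i-s)},\qquad i\ge0 .
\end{equation}
By interpolation, the $W_\ell$ are bounded in $C^s$ uniformly in $\ell$.

\begin{lemma}[Resonance]\label{lem:resonance}
Consider GLA with $n=1$ and $r\ge s-1/6$. For small $h$, choose $M=2^\ell$ with $1\le hM^3<8$. Let $|y|\le M$ and $\mathcal I=[y-5,y+5]$. Suppose that $U\in\U_s(A)$ equals $q^2/2+W$ on $\mathcal I$, where $W\in C^2$ is $2\pi$-periodic. Suppose that $W$ has the same Fourier coefficients as $aW_\ell$ at $k_0,\dots,k_{M-1}$, for some $a>0$. Let $\rho_*$ be the minimum of $\rho$ on $\mathcal I\times[0,z_0+1]$. Then
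\[
|\mu-\mu_h|_{TV}\ge c\,a\rho_*h^{s-1/6}-Ch^{s+1/2},
\]
with $c$ and $C$ independent of $a$ and $y$.
\end{lemma}

\begin{proof}
The resonant momenta are $\bar p_j=z_0/(hk_j)$. Since $1\le hk_j<16$, they lie in $(z_0/16,z_0]$, and
\[
\bar p_j-\bar p_{j+1}=\frac{z_0M^2}{hk_jk_{j+1}}\ge\frac{2\pi}{32M}>\frac1{6M}.
\]
Fix a smooth $\chi\ge0$, supported in $[-4,4]$, with $\sum_{i\in\mathbb{Z}}\chi(q+2\pi i)=1$. Fix a smooth $\beta\ge0$, supported in $[-1,1]$, with integral one. Put
\[
\psi(q,p)=\chi(q-y)\sum_{j=0}^{M-1}\varepsilon_j\,\beta\big(20M(p-\bar p_j)\big)\,e^{-\ii k_jq},\qquad\varphi=\frac{\rho_*\psi}{\rho}.
\]
The summands have disjoint supports in $p$, all inside $(0,z_0+1)$. On the $j$th support,
\begin{equation}\label{eq:phase}
|hk_jp-z_0|\le1/M .
\end{equation}

First we show that $\varphi$ is almost conserved. On $\mathcal I\times[0,z_0+1]$, the factor $\rho_*/\rho$ and its first two derivatives in $p$ are bounded, and its derivative in $q$ is $O(M)$. Because the supports are disjoint,
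\[
|\varphi|\le C,\qquad|\partial_p\varphi|\le CM,\qquad|\partial_p^2\varphi|\le CM^2,\qquad|\partial_q\varphi|\le CM^3 .
\]
Since $z_0\in2\pi\mathbb{Z}$, the bound \eqref{eq:phase} gives
\[
|\varphi(q+hp,p)-\varphi(q,p)|\le C(M^{-1}+hM).
\]
If $x$ or $\theta_h(x)$ lies in the support of $\varphi$, then $\jb{x}\le CM$. By \eqref{eq:FG}, $\theta_h(x)$ then differs from $(q+hp,p)$ by $O(h^2M)$ in position and $O(hM)$ in momentum. Using \eqref{eq:dynkin} and $h\asymp M^{-3}$, we obtain
\begin{equation}\label{eq:conserved}
\|P\varphi-\varphi\|_\infty\le C\big(M^{-1}+hM+h^2M^4+hM^2\big)\le C/M .
\end{equation}

Next we compute the correlation with $E_h$. On the support of $\psi$, the function $E_h$ involves $U$ only on $\mathcal I$. The term $q^2/2$ contributes a function of $p$ alone, by {\bf V1}. The term $W$ contributes a function that is $2\pi$-periodic in $q$. Integrating a periodic function against $\chi(q-y)$ is the same as integrating it over one period. Hence, for $0\le p\le z_0+1$,
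\[
\int\chi(q-y)\,e^{-\ii k_jq}E_h(q,p)\,dq=\pi a\,\varepsilon_jM^{-3s-1/2}\,m(hk_jp).
\]
Now $\varepsilon_j^2=1$, and each of the $M$ bumps in $p$ has integral $1/(20M)$. By \eqref{eq:phase},
\[
\mu(\varphi E_h)=\rho_*\int\psi E_h\,dx=\frac{\pi a\rho_*}{20}\,M^{-3s-1/2}\big(m(z_0)+O(1/M)\big).
\]
Since $m(z_0)\ne0$, Lemma~\ref{lem:step}(c) yields
\[
|\mu(P\varphi)-\mu(\varphi)|\ge c\,a\rho_*h^{s+1/6}-Ch^{s+5/6}.
\]
Insert this and \eqref{eq:conserved} into \eqref{eq:dual}, and recall that $M\asymp h^{-1/3}$.
\end{proof}

\begin{thm22}[Order Barrier]
For each small $h$ there is $U\in\U_s(2)$, with $\frac12I\le D^2U\le\frac32I$, for which GLA satisfies $|\mu-\mu_h|_{TV}\ge ch^{\min(r,\,s-1/6)}$.
\end{thm22}

\begin{proof}
If $r\ge s-1/6$, take $U=q^2/2+aW_\ell$, with $a$ small and fixed and with $\ell$ as in Lemma~\ref{lem:resonance}. The lemma applies with $y=0$ and $\rho_*\ge c$.

For the remaining case we prove a lower bound $ch^r$ that holds for all $r$ and $s$ and every law of $\zeta$. Here we work in dimension $n$. The polynomial $e_{r+1}$ is not zero, so it does not vanish on any open set of its arguments. Hence we can add to $|q|^2/2$ an arbitrarily small $C_c^\infty$ function so that $e_{r+1}$, evaluated on the resulting $U$, is not identically zero in $x$.

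Choose $\varphi\in C_c^\infty$ with $\mu(\varphi e_{r+1})\ne0$. On compact sets, $\Delta_\tau=\tau^{r+1}e_{r+1}+O(\tau^{r+2})$. So \eqref{eq:defect} gives
\[
\mu(P\varphi)-\mu(\varphi)=h^{r+1}\,\E\{\zeta^{r+1}\}\,\mu(\varphi e_{r+1})+O(h^{r+2}).
\]
By \eqref{eq:dynkin}, $\|P\varphi-\varphi\|_\infty\le Ch$. The bound $ch^r$ follows from \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The upper bounds are cases of Theorem~\ref{thm:upper}.

For (a), take $U=q^2/2+a\sum_{\ell\ge1}W_\ell$. Let $i=\lfloor s\rfloor$, so that $0<s-i<1$. By \eqref{eq:bernstein}, the series converges in $C^i$, and
\begin{align*}
\sum_\ell|W_\ell^{(i)}(q)-W_\ell^{(i)}(q')|&\le C\sum_\ell8^{-\ell(s-i)}\min(1,8^\ell|q-q'|)\\
&\le C|q-q'|^{s-i}.
\end{align*}
Thus $U\in\U_s(2)$ for a small $a$ depending only on $s$. The blocks have disjoint frequencies, so Lemma~\ref{lem:resonance} applies with $y=0$ for every small $h$.

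For (b), take $s=2$ in \eqref{eq:block} and move the blocks slowly to infinity. Let $\tilde\chi$ be smooth, equal to one on $[-5,5]$, and supported in $(-6,6)$. Put
\[
U_*(q)=1+\frac{q^2}2+a\sum_{\ell\ge1}\ell^{-2}\,\tilde\chi(q-y_\ell)\,W_\ell(q),\qquad y_\ell=12\big\lfloor(\log\ell)^{1/3}\big\rfloor .
\]
The sum is locally finite, so $U_*$ is smooth. By \eqref{eq:bernstein} the sum is bounded in $C^2$. For a small absolute constant $a$ we therefore have $U_*\in\U_2(2)$ and $\frac12\le U_*''\le\frac32$.

On $[y_\ell-5,y_\ell+5]$, the function $U_*-q^2/2$ agrees with the periodic function
\[
1+a\sum_{\ell':\,y_{\ell'}=y_\ell}(\ell')^{-2}\,W_{\ell'} .
\]
So Lemma~\ref{lem:resonance} applies with $y=y_\ell$ and amplitude $a\ell^{-2}$. Since $y_\ell^2=o(\log\ell)$, we have $\rho_*\ge ce^{-(y_\ell+5)^2/2}\ge c/\ell$. Therefore
\[
|\mu-\mu_h|_{TV}\ge c\,\ell^{-3}h^{11/6}-Ch^{5/2}.
\]
As $\ell\asymp\log(1/h)$, this is the claim.
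\end{proof}

\subsection{Random Step-Sizes}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Since $\zeta$ has a density, $|\kappa(z)|<1$ for $z\ne0$, and $\kappa(z)\to0$ as $|z|\to\infty$. Also $\kappa'(0)=\ii$. Hence
\[
|1-\kappa(z)|\ge c\min(1,|z|),\qquad z\in\R .
\]
By Lemma~\ref{lem:step}(a), $|\bar m(z)|\le C\omega(|z|)\,|1-\kappa(z)|$. Thus $B_R(k)\le CR^C\omega(h|k|)$ for all $k\neq0$. The upper bound follows from \eqref{eq:sums} and \eqref{eq:master}.

The lower bound $ch^r$ was obtained in the proof of Theorem~\ref{thm:lower}. It remains to prove the lower bound $ch^s$ when $r>s$. As in \S\ref{sec:resonant} we may take $n=1$.

The Taylor coefficients of $\bar m$ are positive multiples of those of $m$, so $\bar m\not\equiv0$. Choose $\beta\in C_c^\infty(\R)$ with $\int\beta\bar m\ne0$. With $k=\lceil1/h\rceil$, a small fixed $a>0$, and $\chi$ as in Lemma~\ref{lem:resonance}, put
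\[
U=\frac{q^2}2+ak^{-s}\cos(kq),\qquad\varphi=\frac{\chi(q)\beta(p)e^{-\ii kq}}{\rho}.
\]
Then $U\in\U_s(2)$ and $\|P\varphi-\varphi\|_\infty\le2\|\varphi\|_\infty\le C$. As before,
\[
\mu(\varphi\bar E)=\pi ak^{-s}\int\beta(p)\,\bar m(hkp)\,dp .
\]
Since $hk\to1$, this has modulus at least $ch^s$. Lemma~\ref{lem:step}(c) and \eqref{eq:dual} finish the proof.
\end{proof}

\section{Validation}\label{sec:validation}

This section checks the hypotheses and evaluates the exponents for schemes in common use. The calculations are analytical.

\paragraph{Three Variational Integrators}

The schemes tested in \cite{BoOw} are compositions of kicks and drifts, so they satisfy Assumption~\ref{as:V}. For symplectic Euler, $m(z)=1-e^{-\ii z}-\ii z=z^2/2+O(z^3)$. For St\"ormer-Verlet,
\[
m(z)=\ii e^{-\ii z/2}\big(2\sin(z/2)-z\cos(z/2)\big)=\ii z^3/12+O(z^4).
\]
In both cases $m(2\pi)=-2\pi\ii$. For Neri's fourth-order method, $\sum_ib_i(c_i-\frac12)^4\approx-0.10$. This differs from $\int_0^1(t-\frac12)^4dt=1/80$, so $m$ vanishes to order exactly five at zero.

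By Lemma~\ref{lem:step}(a), the three energy orders equal the classical orders $1$, $2$ and $4$. Table~\ref{tab:orders} lists the resulting long-run orders.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
Method & $s=2$ & $s=3$ & $s=4$ & $s\ge25/6$\\
\hline\hline
Symplectic Euler & $1$ & $1$ & $1$ & $1$\\
St\"ormer-Verlet & $11/6$ & $2$ & $2$ & $2$\\
Neri & $11/6$ & $17/6$ & $23/6$ & $4$\\
\hline
St\"ormer-Verlet, randomized & $2$ & $2$ & $2$ & $2$\\
Neri, randomized & $2$ & $3$ & $4$ & $4$
\end{tabular}
\caption{Exact worst-case order of $|\mu-\mu_h|_{TV}$ over $\U_s(A)$.}
\label{tab:orders}
\end{table}

\paragraph{Symmetric Splittings}

The exponent $11/6$ is also exact for the symmetric splittings OBABO, BAOAB and ABOBA \cite{LeMa,LeMaSt}. Here O, A and B denote an Ornstein-Uhlenbeck step, a drift and a kick.

Each of these schemes has a kernel $K_2K_1$, where $K_1K_2$ is GLA with the velocity or position form of St\"ormer-Verlet. The factors $K_1$ and $K_2$ are compositions of Ornstein-Uhlenbeck, symplectic Euler and Verlet steps. For BAOAB, for example, $K_1$ is O followed by a half drift and a half kick, and $K_2$ is a half kick followed by a half drift.

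By \eqref{eq:defect} and Lemma~\ref{lem:step}(b), $|\mu K_i-\mu|_{TV}\le Ch^2$. The unique invariant measure of $K_2K_1$ is $\tilde\mu_h=\mu_hK_1$, and $\tilde\mu_hK_2=\mu_h$. Markov kernels do not increase TV distance, so
\[
\big|\,|\mu-\tilde\mu_h|_{TV}-|\mu-\mu_h|_{TV}\big|\le Ch^2 .
\]
Thus Theorems~\ref{thm:upper} and \ref{thm:lower} with $s=2$, and Theorem~\ref{thm:fixed}(b), hold for all three schemes.

\section{Conclusion}

For symplectic RKN methods and dissipative potentials with bounded derivatives of orders $2$ through $s$, the worst-case TV order of GLA on phase space is $\min(r,s-1/6)$. The upper and lower bounds rest on the same three facts:
\begin{enumerate}
\item up to negligible terms, the energy error is a quadrature error along free flight;
\item a consistent quadrature with finitely many fixed nodes has a nonzero error at some resonance $hk\cdot p\in2\pi\mathbb{Z}$; and,
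\item for $|k|\approx1/h$, the noise confines each resonance to a band of momenta of width $h^{1/3}$.
\end{enumerate}
The loss $h^{-1/6}$ is the inverse square root of this width. Raising the order of the integrator does not remove it, whereas drawing the step-size from a density does.

\section{Appendix}

\subsection{Single-Step Error}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Fix $x=(q,p)$ and write $(q^-,p^-)=\theta_\tau^{-1}(x)$. Solving the formulas of Assumption~\ref{as:V} for the initial point gives
\begin{gather*}
Q_i=Q_i^0-\tau^2\sum_ja^*_{ij}\nabla U(Q_j),\qquad Q_i^0=q-(1-c_i)\tau p,\\
q^-=q-\tau p-\tau^2\sum_i(b_i-\bar b_i)\nabla U(Q_i),\qquad p^-=p+\tau f,
\end{gather*}
where $f=\sum_ib_i\nabla U(Q_i)$ and $a^*_{ij}=a_{ij}+(1-c_i)b_j-\bar b_j$. Hence $\Delta_\tau=E_\tau+N_\tau$, with
\begin{equation}\label{eq:N}
\begin{aligned}
N_\tau={}&\big[U(q-\tau p)-U(q^-)\big]\\
&-\tau\sum_ib_i\,p\cdot\big[\nabla U(Q_i)-\nabla U(Q_i^0)\big]-\frac{\tau^2}2|f|^2 .
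\end{aligned}
\end{equation}

\emph{Part (a).} Put $w_i=e^{2\pi\ii c_i}$. For an integer $l$ we have $m(2\pi l)=-2\pi\ii l\sum_ib_iw_i^l$. The polynomial $\prod_i(1-w/w_i)=1+\sum_{l=1}^\nu d_lw^l$ vanishes at each $w_i$. By {\bf V1},
\[
0=1+\sum_{l=1}^\nu d_l\sum_ib_iw_i^l .
\]
So $m(2\pi l)\ne0$ for some $1\le l\le\nu$.

Let $U$ be smooth and replace it by $\lambda U$. Then $E_\tau$ is linear in $\lambda$. The remainder $N_\tau$ is smooth in $(\tau,\lambda)$ near the origin and is $O(\lambda^2)$. Suppose that $e_1,\dots,e_j$ are zero polynomials. Then the Taylor coefficients of $\Delta_\tau$ in $\tau$ vanish through order $j$ for every $\lambda$. Differentiating at $\lambda=0$ shows that the same is true of $E_\tau$.

Taking for $U$ a sine and a cosine gives $m(z)=O(z^{j+1})$. Since $m$ is analytic and not zero, $r$ is finite, and $m(z)=O(z^{r+1})$ near zero. The bound $|m(z)|\le C|z|$ is immediate.

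\emph{Part (b).} The bound $|\Delta_\tau|+|E_\tau|\le C\tau\jb{x}^2$ follows from the linear growth of $\nabla U$. For the other bound it is enough to show that
\begin{equation}\label{eq:EN}
|E_\tau|\le C\tau^{\min(r+1,s)}\jb{x}^C,\qquad|N_\tau|\le C\tau^{\min(r,s)+1}\jb{x}^C .
\end{equation}
Fix a small constant $c_0$. If $\tau\jb{x}>c_0$, then \eqref{eq:EN} follows by multiplying the bound just noted by a power of $\tau\jb{x}/c_0$. So assume $\tau\jb{x}\le c_0$. For the rest of this part, $O(\cdot)$ may hide a factor $\jb{x}^C$.

Let $\tilde U$ be the Taylor polynomial of $U$ at $q$ of degree $\lfloor s\rfloor$. Mark with a tilde the quantities computed from $\tilde U$. On the unit ball about $q$, the gradient of $\tilde U$ is at most $C\jb{x}$ and its higher derivatives are at most $C$. So the stage equations for $\tilde U$ are solved by contraction in this ball, for all step-sizes in $[0,\tau]$. By implicit differentiation, the derivatives of $\tilde\Delta_\tau$ and $\tilde E_\tau$ of order $r+1$ in the step-size are $O(1)$ on this interval. Their Taylor coefficients vanish through order $r$, by the proof of (a). Hence $\tilde E_\tau$ and $\tilde N_\tau$ are $O(\tau^{r+1})$.

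The remainder $W=U-\tilde U$ satisfies $|D^jW(y)|\le C|y-q|^{s-j}$ for $j=0,1,2$. All the points involved lie within $C\tau\jb{x}$ of $q$. Therefore $E_\tau-\tilde E_\tau=O(\tau^s)$. Subtracting the two sets of stage equations gives
\[
Q_i-\tilde Q_i=O(\tau^{s+1}),\qquad q^--\tilde q^-=O(\tau^{s+1}),\qquad f-\tilde f=O(\tau^{s-1}).
\]
Both $q^--(q-\tau p)$ and $Q_i-Q_i^0$ are $O(\tau^2)$. So the two brackets in \eqref{eq:N} differ from their counterparts for $\tilde U$ by
\begin{align*}
[W(q-\tau p)-W(q^-)]+[\tilde U(\tilde q^-)-\tilde U(q^-)]&=O(\tau^{s+1}),\\
[\nabla W(Q_i)-\nabla W(Q_i^0)]+[\nabla\tilde U(Q_i)-\nabla\tilde U(\tilde Q_i)]&=O(\tau^{s}).
\end{align*}
Also $|f|^2-|\tilde f|^2=O(\tau^{s-1})$. Thus $N_\tau-\tilde N_\tau=O(\tau^{s+1})$, which proves \eqref{eq:EN}.

\emph{Part (c).} Since $2\min(r+1,s)\ge\min(r,s)+1$, part (b) and \eqref{eq:EN} give
\[
|e^{\Delta_\tau}-1-E_\tau|\le|N_\tau|+\Delta_\tau^2e^{|\Delta_\tau|}\le Ch^{\min(r,s)+1}\jb{x}^Ce^{Ch\jb{x}^2}.
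\]
Insert this in \eqref{eq:defect}. The resulting integral is bounded for small $h$, because $\rho\le Ce^{-c|x|^2}$.
\end{proof}

\end{document}
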